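# A short proof of the breakdown point of trimmed estimators based on interdistances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gervini (2012) defined trimmed estimators of the mean and covariance in an inner product space, with a coverage parameter $\alpha$ and a trimming proportion $\beta$. His main result is that both have breakdown point $\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2)/n$ when $\alpha,\beta\le .50$ and $\lceil\alpha n\rceil\ge3$. This article gives a short proof, in which one explicit contamination breaks both estimators over the whole range of parameters. The estimators depend on the ranks of certain radii, and the original statement does not say how ties are ranked. Our proof applies to every sample if tied radii share their lowest rank or are ranked in order of appearance. A count of ties extends it to every other ranking rule, for samples with distinct interdistances. An example shows that some restriction on the sample is necessary if tied radii share their highest rank.

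*Key Words:* Breakdown Point; Data Depth; Functional Data; Robust Statistics.

## 1 Introduction

Curves and surfaces have no natural order, but the distances between them are easy to compute, and these suffice for trimming. Gervini (2012) assigns to each observation the radius of the smallest ball about it that holds a proportion $\alpha$ of the sample, and discards the observations with the largest radii. The central theoretical result of that paper, its Proposition 2, is the exact breakdown point of the resulting mean and covariance.

Consider, for example, the most robust choice, $\alpha=\beta=.50$, and the obvious attack of moving half of the sample to one remote point. The outliers then have radius zero and typically take all the weight. The mean breaks down, but the covariance estimator is zero. To make it explode, two distant observations must both survive the trimming.

This suggests the two ideas of our proof: *(i)* both estimators break down as soon as one original observation and one outlier survive, provided the outliers recede along a ray; and *(ii)* this can be arranged by spacing the outliers according to the smallest radius among the original observations. The same construction serves for both estimators, both terms of the minimum, all weight functions, and even and odd $n$. It needs no asymptotic analysis of the radii and no auxiliary theorem.

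Several ingredients are known. Our lower bound formalizes the heuristics in Section 2.1 of Gervini (2012). It is the pigeonhole argument that Hsu and Sabato (2016, sec. 3.2) use for the observation of smallest radius, a method they trace to Nemirovsky and Yudin (1983). Sending a cluster to infinity is the standard way to bound a breakdown point from above (Lopuhaä and Rousseeuw 1991). Nienkötter et al. (2026) do so with a point mass for a related location estimator. What we add is the spacing in *(ii)* and the treatment of ties. Gervini's proof is in a supplement to his article that we were unable to consult, so we cannot offer a line-by-line comparison with it. We know of no other proof.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two examples. The proofs are in the technical supplement that follows. Its part S1 is the proof of the main result, and part S2 is needed only for the additional ranking rules.

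## 2 Radii, ranks and trimmed estimators

### 2.1 The radii and their ranks

Let $X_1,\ldots,X_n$ be a sample in a real inner product space $\mathscr H\ne\{0\}$, and let $m=\lceil\alpha n\rceil$. The radius $r_i$ is that of the smallest closed ball centered at $X_i$ that contains at least $m$ observations, counting $X_i$ itself and counting repetitions. The ordered radii are $r_{(1)}\le\cdots\le r_{(n)}$.

Radii can be tied even for continuous data, because two observations may be each other's $m$th nearest point. By a *ranking rule* we mean any assignment of ranks such that
$$1+\#\{j:r_j<r_i\}\ \le\ \operatorname{rank}(r_i)\ \le\ \#\{j:r_j\le r_i\}.$$
The two extremes are the *lowest-rank* and *highest-rank* rules. Midranks lie between them. So does ranking *in order of appearance*, which breaks ties in favor of the smaller index.

### 2.2 The estimators

Let $g:[0,1]\to[0,\infty)$ be non-increasing, with $g(u)>0$ for $u<1-\beta$ and $g(u)=0$ for $u\ge1-\beta$. Put $w_i=g(\operatorname{rank}(r_i)/n)$ and $\tilde w_i=w_i/\sum_jw_j$. The estimators are
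$$\hat\mu=\sum_{i=1}^n\tilde w_iX_i,\qquad \widehat{\mathfrak C}(f_1,f_2)=\sum_{i=1}^n\tilde w_i\langle X_i-\hat\mu,f_1\rangle\langle X_i-\hat\mu,f_2\rangle .$$

Throughout, $0<\alpha\le.50$, $0\le\beta\le.50$ and $m\ge3$. Let $h=n-\lfloor\beta n\rfloor-1$, the largest integer strictly below $(1-\beta)n$. Since $m\le\lceil n/2\rceil\le h+1$, we have
$$n\ge2m-1,\qquad h\ge2. \tag{1}$$

We call an observation *retained* if its rank is at most $h$. Under any ranking rule, the assumptions on $g$ give
$$w_i>0\ \Rightarrow\ r_i\le r_{(h)},\qquad\qquad X_i\text{ retained}\ \Rightarrow\ \tilde w_i\ge c:=\frac{g(h/n)}{n\,g(0)}>0. \tag{2}$$

Under the lowest-rank rule, or in order of appearance, at least $h$ observations are retained, so the estimators always exist. Under other rules all the weights may vanish, and the estimators are then undefined.

## 3 Breakdown point of the estimators

### 3.1 Arbitrary samples

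The finite-sample breakdown point $\varepsilon_n^*$ of an estimator at a given sample (Donoho and Huber 1983) is $k/n$, where $k$ is the least number of observations whose replacement can make the norm of the estimator arbitrarily large. Only contaminated samples at which the estimator is defined are considered. For the covariance we use $\|\widehat{\mathfrak C}\|=\sup_{\|f\|=1}\widehat{\mathfrak C}(f,f)$. The trace and Hilbert–Schmidt norms give the same breakdown point, because $\widehat{\mathfrak C}$ has rank at most $n$.

The following is Gervini's result, with the ranking rule made explicit.

**Proposition 1.** *Let $\alpha\le.50$, $\beta\le.50$ and $\lceil\alpha n\rceil\ge3$, and let $g$ be as in Section 2.2. Rank ties by the lowest-rank rule or in order of appearance. Then, at every sample,*
$$\varepsilon_n^*(\hat\mu)=\varepsilon_n^*(\widehat{\mathfrak C})=\frac{\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2)}{n}, \tag{3}$$
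*which tends to $\min(\alpha,\beta)$ as $n\to\infty$.*

The numerator of (3) is $\min(m,n-h+1)$. With $m$ outliers, a ball can be filled without using any original observation. With $n-h+1$ outliers, too few original observations are left to fill the first $h$ ranks.

### 3.2 Arbitrary ranking rules

Gervini's hard-trimming weight $\mathbb I\{r_i<r_{(h+1)}\}$ corresponds to the highest-rank rule, so that rule must be covered too. For it, (3) can fail at degenerate samples, as Section 4.2 shows. A mild condition on the original sample makes the choice of rule irrelevant.

**Proposition 2.** *Let $\alpha$, $\beta$ and $g$ be as in Proposition 1. If the interdistances $\|X_i-X_j\|$, $i<j$, are distinct, then (3) holds under every ranking rule.*

The condition holds almost surely for independent draws from a distribution on a separable space that gives probability zero to every sphere. No such condition is placed on the outliers.

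## 4 Examples

### 4.1 Spacing the outliers

Take $\mathscr H=\mathbb R$, $n=6$, $\alpha=\beta=.50$ and hard trimming, so that $m=3$ and $h=2$. Suppose the unaltered observations are $0,1,3$. With the outliers far away, their radii are $3,2,3$.

Three outliers at a common point $t$ cannot inflate the variance, because none of $0,1,3$ is then retained. Place them instead at $t,t+2,t+4$, with spacing equal to the smallest of the radii above. Their radii are $4,2,4$, so the retained observations are $1$ and $t+2$. The mean is $(t+3)/2$ and the variance is $(t+1)^2/4$, and both diverge.

### 4.2 A degenerate sample under the highest-rank rule

Take $n=6$, $\alpha=.50$ and $\beta=.40$, so that $m=h=3$ and (3) equals $3/6$. Let the sample be $\phi_1,\phi_1,\phi_1,\phi_2,\phi_3,\phi_4$, with the $\phi_j$ orthonormal. Its highest ranks are $3,3,3,6,6,6$, so the estimators are defined. We show that three replacements cannot break $\widehat{\mathfrak C}$.

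The three unaltered observations have radii at most 2. By (2), so does every observation of positive weight. If all observations of positive weight have norm at most 5, then $\|\widehat{\mathfrak C}\|\le25$.

Otherwise some $Y$ of positive weight has $\|Y\|>5$. The ball of radius 2 about $Y$ contains no unaltered observation, so it contains all three outliers. These are therefore at distance more than 2 from the unaltered observations, whose radii are then computed among themselves. Those three radii are equal: all $0$ or all $\sqrt2$.

If an unaltered observation had positive weight, then either it or $Y$ would have rank at least 4, which is impossible. Hence all the weight lies within distance 2 of $Y$, and $\|\widehat{\mathfrak C}\|\le4$. Thus $\varepsilon_n^*(\widehat{\mathfrak C})>3/6$.

## Technical supplement

Let $R=\max_i\|X_i\|$ for the original sample, and let $k^*=\min(m,n-h+1)$, so that $k^*\ge2$. Unaltered observations are called *good*. Radii, ranks and weights refer to the contaminated sample.

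### S1 Proof of Proposition 1

**Fewer than $k^*$ outliers.** Let there be $k<k^*$ outliers. By (1), there are at least $\max(m,h)$ good points. Each of them has radius at most $2R$, so $r_{(h)}\le2R$. By (2), a point of positive weight then has $m>k$ observations within distance $2R$. One of these is good, so the point has norm at most $3R$. Therefore $\|\hat\mu\|\le3R$ and $\|\widehat{\mathfrak C}\|\le9R^2$.

**Exactly $k=k^*$ outliers.** Fix a unit vector $e$ and $t>5R$. Keep $X_2,\ldots,X_{n-k+1}$, and place one outlier at $te$. By (1), this gives $n-k+1\ge m$ points. Let $\rho$ be the smallest radius of a good point, computed among these points with the same $m$. Complete the sample so that the outliers are
$$te,\qquad Y=(t+\rho)e,\qquad\text{and }k-2\text{ copies of }(t+2\rho)e,$$
with $Y$ listed first in the sample and the other outliers last.

For a good point $X$, the distance $\|X-se\|$ exceeds $4R$ and is strictly increasing for $s\ge t$. So the points nearest to $X$ are the good ones, then $te$, then the other outliers. Completing the sample therefore leaves the good radii unchanged, and every outlier is at distance at least $\rho$ from every good point.

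*A good point is retained.* A ball of radius less than $\rho$ about an outlier contains no good point and misses $te$ or $Y$. It thus holds fewer than $k\le m$ points. Hence $\rho$ is the smallest radius in the whole sample. The first good point of radius $\rho$ can be preceded in rank only by $Y$, so its rank is at most $2\le h$.

*An outlier is retained.* If $k=m$, the ball of radius $\rho$ about $Y$ holds all $m$ outliers, so $Y$ has rank 1. Otherwise $k=n-h+1$, so there are only $h-1$ good points, while at least $h$ points are retained.

These two retained points have normalized weights at least $c$, by (2). In the direction $e$, all outliers have coordinate at least $t$, and all good points have coordinate in $[-R,R]$. Using $(x-u)^2+(y-u)^2\ge(x-y)^2/2$ for the covariance, we get
$$\langle\hat\mu,e\rangle\ge ct-R,\qquad \widehat{\mathfrak C}(e,e)\ge c\,(t-R)^2/2. \tag{4}$$
Both bounds diverge as $t\to\infty$, which proves (3). The limit in $n$ is immediate. ∎

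### S2 Proof of Proposition 2

The first half of S1 is valid under any ranking rule. For the second half we use the same contamination, with $e=X_*/\|X_*\|$, where $X_*$ is a good point of largest norm. Distinct interdistances force the observations to be distinct, so $X_*\ne0$ and $\rho>0$.

It suffices to find $\tau$ such that at most $h$ points have radius at most $\tau$, with a good point and an outlier among them. Both are then retained under every rule, and (4) follows.

In the first two cases below, $n-k\ge m$. Each good radius is then a distance between two good points, so it is at most $2R$. In particular the outliers are within $2\rho\le4R$ of one another, and more than $4R$ from the good points.

*Case $k<m$.* The radius of an outlier $se$ is its $(m-k)$th smallest distance to a good point. This exceeds $4R$ and increases strictly with $s$. Take $\tau$ to be the radius of $te$, which selects exactly $te$ and the $h-1$ good points.

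*Case $k=m$ and $n\ge2m$.* Take $\tau=\rho$. The outlier $Y$ has radius $\rho$, and the other outliers have radius $2\rho$. Only one pair of good points is at distance $\rho$, so at most two good points have radius $\rho$. This suffices if $h\ge3$. If $h=2$, then $n=6$ and $m=3$. Of the three good points, the two farthest apart have a larger radius than the third, so only one has radius $\rho$.

*Case $k=m$ and $n=2m-1$.* Take $\tau=\rho$. There are $m-1$ good points, and each such point $X$ has radius $\|X-te\|$. This is at least $t-\|X_*\|$, with equality only for $X=X_*$. The ball of radius $\rho$ about $te$ contains just the three points $X_*$, $te$ and $Y$. The ball of radius $\rho$ about $(t+2\rho)e$ contains $m-1$ points. So if $m\ge4$, only $X_*$ and $Y$ have radius at most $\rho$. If $m=3$, move the last outlier from $(t+2\rho)e$ to $(t+3\rho)e$. Then only $X_*$ and $te$ have radius at most $\rho$. Since $h\ge2$, this completes the proof. ∎
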